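# Computing the Regularization Parameters for $K$ Sources of Uncertainty in $O(K^{1/3}\log(K/\epsilon))$ Rounds of Least-Squares Solves

Claude

*Autonomous unpublished manuscript*

***Abstract*—A least-squares design that is robust against $K$ sources of bounded data uncertainty has a regularized solution, with one implicitly defined parameter per source. Interior-point methods minimize the robust cost to relative accuracy $\epsilon$ in $O(\sqrt K\log(K/\epsilon))$ iterations. We show that, in exact arithmetic, $O(K^{1/3}\log(K/\epsilon))$ iterations suffice, whatever the size and conditioning of the data. An iteration solves one regularized normal system for $K+2$ right-hand sides, in two batches or "rounds." It also solves a nonnegative least-squares problem in $K+2$ unknowns, so the gain concerns sources with many columns. The same iteration count holds for minimizing the largest of $K$ nonnegative convex quadratic functions with a strictly convex sum. Conversely, in sufficiently high dimension, every deterministic method that reaches the data only through such rounds needs $\Omega(\min\{K,\,K^{1/3}\log(1/\epsilon)\})$ of them. The two bounds agree up to a constant factor for $\exp(-K^{2/3})\le\epsilon\le1/K$. For randomized methods that use least-squares solves subject to a small backward error, the lower bound persists up to a factor that is logarithmic in $K$, the batch size, and the inverse error.**

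***Index Terms*—Bounded data uncertainties, iteration complexity, quadratic constraints, regularization, robust estimation, sequential quadratic programming.**

## I. Introduction

A receiver that serves many users knows the channel of each one only approximately, and to a different degree. Sayed and Chandrasekaran [1] modeled this situation by splitting the data matrix of a least-squares problem into $K$ blocks of columns and letting an opponent perturb each block within its own bound. They showed that the best estimate against such bounded data uncertainties (BDU) is a regularized least-squares estimate with one parameter per source. The estimator is now also known as the group square-root lasso [2].

The parameters, however, are defined only implicitly. In [1], they are found by handing $K$ coupled equations to a general zero finder and, if there is no root, by searching through the subsets of sources whose estimates might vanish. Every evaluation of these equations is a full regularized least-squares problem. It is natural to ask how many times such a problem must be set up and solved, that is, how much more a robust design costs than a regularized one.

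Two kinds of answers are known. Interior-point methods reach relative accuracy $\epsilon$ in $O(\sqrt K\log(K/\epsilon))$ iterations [3], [4]. Methods that descend from [5] reduce the factor $\sqrt K$ to $K^{1/3}$, at the price of a power of $1/\epsilon$ [6]–[9]. For example, up to logarithms, [7] needs $K^{1/3}\epsilon^{-2/3}+\epsilon^{-2}$ solves for $\ell_1$ minimization. The method of [9] needs $K^{1/3}\epsilon^{-2/3}$ solves to minimize the largest of $K$ residual norms, and fewer if the rank of the data is below $K$. To our knowledge, the exponent $1/3$ has been combined with high accuracy only for special structures, such as unit-capacity flows [10] and M-matrices [11]. The closest lower bounds concern particular interior-point methods [12], minimization over small balls [8], and matrix-vector products [13].

This paper shows that $O(K^{1/3}\log(K/\epsilon))$ iterations suffice for every BDU problem. The work that an iteration performs on the data is of the same order as in an interior-point iteration. In addition, it solves one nonnegative least-squares problem in $K+2$ unknowns. We also show that, for $\exp(-K^{2/3})\le\epsilon\le1/K$ and data of sufficiently high dimension, no deterministic method built on batches of regularized solves can improve this count by more than a constant factor.

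The method borrows several ideas. It linearizes the problem at an intermediate point, as in Nesterov's acceleration [14] and Lan's level methods [15]. Its weights only grow, and each rejected step is charged to a gain in a dual energy, as in [5] and [7]. The curvature error of one step is repaid in the next, which is a variant of Fletcher's second-order correction [16]. Progress is measured by a logarithmic potential, following [17]. The lower bounds use a resisting oracle [18], a tridiagonal chain [14], and randomly hidden directions [19]. What is new is the way in which the weights and the corrections are coupled, and a chain that stays hidden even from linear *solves*.

## II. The BDU Problem and the Cost of Solving It

### A. The BDU Criterion

Let $A=[A_1\ \cdots\ A_K]$ be an $N\times n$ matrix, and partition $x=\mathrm{col}\{x_1,\dots,x_K\}$ in the same way. Let $b\ne0$ and $\eta_1,\dots,\eta_K>0$ be given. Norms are Euclidean for vectors and spectral for matrices. The BDU cost of [1] is

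$$J(x)=\max_{\|\delta A_i\|\le\eta_i}\|(A+\delta A)x-b\|=\|Ax-b\|+\sum_{i=1}^K\eta_i\|x_i\|. \tag{1}$$

We denote its minimum by $J^*$, or by $J^*(A)$, and call $x$ an *$\epsilon$-solution* if $J(x)\le(1+\epsilon)J^*$. We make no rank assumption.

For positive $\alpha_1,\dots,\alpha_K$, let $D_\alpha=\mathrm{diag}\{\alpha_1I,\dots,\alpha_KI\}$ and

$$\hat x(\alpha)=(A^TA+D_\alpha)^{-1}A^Tb. \tag{2}$$

By [1], a minimizer of $J$ whose residual and blocks are all nonzero has the form (2), with parameters that satisfy

$$\alpha_i\|\hat x_i(\alpha)\|=\eta_i\|A\hat x(\alpha)-b\|,\qquad 1\le i\le K. \tag{3}$$

### B. Rounds of Least-Squares Solves

Consider a method that knows $b$, the $\eta_i$, and the dimensions, and that learns about $A$ in rounds. In one *round*, it chooses one vector $\alpha$ and at most $W$ queries $(h,g)\in\mathbb R^N\times\mathbb R^n$, all at once. For each query, it receives

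$$x=(A^TA+D_\alpha)^{-1}(A^Th+g)$$

together with the products $A_ix_i$, $A_ig_i$, and $A^Th$. Computations between rounds are unrestricted. A *basic query* has $g=0$ and returns only $x$ and the $A_ix_i$.

The vector $x$ and its residual $r$ are characterized by

$$r=h-Ax,\qquad D_\alpha x=A^Tr+g. \tag{4}$$

Eliminating $x$ gives

$$r=R_\alpha^{-1}(h-AD_\alpha^{-1}g),\qquad R_\alpha=I+\sum_{i=1}^K\alpha_i^{-1}A_iA_i^T. \tag{5}$$

A step of reweighted least squares takes one round, and a Newton step on (3) takes two. A step of the barrier method on the dual problem (6) below also takes a constant number of rounds, since its Hessian is a multiple of some $R_\alpha$ plus a known matrix of rank at most $K+1$.

### C. Form and Properties of the Method

The conclusions of the paper are as follows.

1) The method returns parameters $\alpha$ such that $\hat x(\alpha)$ is an $\epsilon$-solution, with a certificate of accuracy. Sources whose estimates vanish need no separate treatment.

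2) An iteration uses two rounds with the same $\alpha$, containing $K+2$ basic queries in all. It also solves one nonnegative least-squares problem in $K+2$ unknowns.

3) In exact arithmetic, $O(K^{1/3}\log(K/\epsilon))$ iterations suffice (Theorem 2).

4) For any $W$, deterministic methods need $\Omega(\min\{K,K^{1/3}\log(1/\epsilon)\})$ rounds if the dimensions are large enough (Theorem 3).

5) For randomized methods that use basic queries with backward error $\delta$, the same bound holds after division by $O(\log(KW/\delta))$ (Theorem 4).

After one QR factorization of $[A\ \ b]$, we may take $N\le n+1$. The two rounds of an iteration then cost $O(n^3)$ operations, which is the order of a single evaluation of (2). The method is therefore of interest when $n$ is much larger than $K$. If every source has only one column, the nonnegative problem is as large as the original one and nothing is gained. Note also that we reduce the number of rounds, not the total number of right-hand sides.

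## III. Applications in Minimax Estimation and Quadratic Programming

The iteration applies to convex quadratic constraints in general. This has the following consequence.

*Corollary 1 (Minimax Problems):* Let $F_1,\dots,F_K$ be convex quadratic functions on $\mathbb R^N$ with a strictly convex sum, and let $F=\max_iF_i$. Let $\xi^0$ minimize $\sum_iF_i$, and put $G=F(\xi^0)-\frac1K\sum_iF_i(\xi^0)$. For $0<\epsilon\le1/2$, the iteration of Section V finds $\xi$ with

$$F(\xi)\le\min F+\epsilon G$$

in $O(K^{1/3}\log(1/\epsilon))$ steps. If all $F_i$ are nonnegative, it reaches relative accuracy $\epsilon$ in $O(K^{1/3}\log(K/\epsilon))$ steps.

*Proof:* See Appendix A. □

A first example is the design of one estimator for $K$ groups of measurements, with $F_i(\xi)=\|B_i\xi-b_i\|^2$. This is the problem studied in [9]. In terms of $K$ and $\epsilon$, the corollary replaces the factor $\epsilon^{-2/3}$ in the iteration count by a logarithm, using the heavier iteration described above.

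A second example is the convex quadratically constrained program

$$\min F_0(\xi)\quad\text{subject to}\quad F_i(\xi)\le0,\quad 1\le i\le K.$$

Assume that $\sum_{i\ge0}F_i$ is strictly convex, and that the program has Lagrange multipliers whose sum is at most $\Lambda/2$ for a known $\Lambda>0$. Apply the corollary to $F_0,F_0+\Lambda F_1,\dots,F_0+\Lambda F_K$. The maximum of these functions is $F_0+\Lambda V$, where $V\ge0$ is the largest constraint violation. The multipliers give $F_0+\Lambda V/2\ge F_0^*$ everywhere, where $F_0^*$ is the optimal value. Hence an additive error $\epsilon'$ in the minimax problem implies $F_0\le F_0^*+\epsilon'$ and $V\le2\epsilon'/\Lambda$.

For dense data with $K\le N$, an iteration costs $O(N^3)$ operations plus the nonnegative problem. An iteration of the classical barrier method [3] also costs $O(N^3)$ operations, and its iteration bound carries the factor $\sqrt K$.

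## IV. An Equivalent Problem with Quadratic Constraints

Write $\|Ax-b\|=\max_{\|y\|\le1}y^T(b-Ax)$ in (1). The minimax theorem gives

$$J^*=\max\{\,b^Ty:\ \|y\|\le1,\ \ \|A_i^Ty\|\le\eta_i\ \text{ for }1\le i\le K\,\}. \tag{6}$$

Up to sign, this is an instance of

$$\min_y c^Ty\quad\text{subject to}\quad f_i(y)\le0,\quad 1\le i\le m, \tag{7}$$

where $f_i$ is quadratic with Hessian $2Q_i\succeq0$, and $\sum_iQ_i\succ0$. In the BDU case, $m=K+1$, $c=-b$, and

$$f_i(y)=y^TQ_iy-1,\qquad Q_i=A_iA_i^T/\eta_i^2\quad(i\le K),\qquad Q_m=I. \tag{8}$$

Let $y$ be a point and let $w=(w_0,\dots,w_m)$ be positive weights. Put $f_0(\xi)=c^T(\xi-y)$ and $M=\sum_{i=1}^mw_iQ_i$, and write $\|\xi\|_M^2=\xi^TM\xi$. Completing the square defines a center $z$ and a number $\Delta=\Delta(y,w)$ through

$$\sum_{i=0}^mw_if_i(\xi)=\|\xi-z\|_M^2-\Delta. \tag{9}$$

Geometrically, the ellipsoid $\|\xi-z\|_M^2\le\Delta$ contains every feasible point that is at least as good as $y$. We call $\Delta/w_0$ the *gap*.

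*Lemma 1 (Certificate):* Every feasible $\xi$ satisfies $c^Ty-c^T\xi\le\Delta/w_0$. In the BDU case, if $y$ is feasible and

$$\alpha_i=\eta_i^2w_m/w_i,\qquad 1\le i\le K, \tag{10}$$

then $J(\hat x(\alpha))\le J^*+\Delta/w_0$.

*Proof:* For feasible $\xi$, (9) gives $w_0f_0(\xi)\ge-\Delta$, which is the first claim.

Under (10), we have $M=w_mR_\alpha$. Let $s=M^{-1}b$. By (4) and (5), $b-A\hat x=w_ms$ and $\hat x_i=w_iA_i^Ts/\eta_i^2$. Using $\sqrt a\le w_0a/4+1/w_0$, we obtain

$$J(\hat x)=\sum_{i=1}^mw_i\sqrt{s^TQ_is}\le\frac{w_0}4\,b^TM^{-1}b+\frac1{w_0}\sum_{i=1}^mw_i.$$

On the other hand, (8) and (9) give

$$\Delta=\frac{w_0^2}4\,b^TM^{-1}b+\sum_{i=1}^mw_i-w_0b^Ty. \tag{11}$$

Thus $J(\hat x)\le b^Ty+\Delta/w_0$, and $b^Ty\le J^*$ by (6). □

It therefore suffices to drive the gap to zero while keeping $y$ feasible.

## V. Determining the Regularization Parameters

### A. The Iteration

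We work with the general problem (7). Fix

$$\theta=\tfrac12m^{-1/3},\qquad \nu_0=m,\qquad \nu_1=\dots=\nu_m=1.$$

The state consists of a point $y$, weights $w$, and *deficits* $d_1,\dots,d_m$. We always set $d_0=0$. Initially, all deficits are zero, and $(y,w)=(y^0,w^0)$ satisfies

$$w_i^0f_i(y^0)\le-1,\qquad 1\le i\le m. \tag{12}$$

One iteration consists of the following steps.

1) Compute the center $z$ in (9), and put $v=(1-\theta)y+\theta z$. For $0\le i\le m$, form the linearization
$$\ell_i(\xi)=f_i(v)+a_i^T(\xi-v),\qquad a_i=\nabla f_i(v).$$

2) Let $u\in\mathbb R^{m+1}$ solve
$$\min_{u\ge0}\ \frac14\Big\|\sum_{i=0}^mu_iw_ia_i\Big\|_{M^{-1}}^2+\sum_{i=0}^m\Big[\frac{\nu_i}2u_i^2-\Big(\nu_i+\frac{d_i}\theta+w_i\ell_i(z)\Big)u_i\Big], \tag{13}$$
and put
$$p=z-\frac12M^{-1}\sum_{i=0}^mu_iw_ia_i,\qquad S=\|p-z\|_M^2+\frac12\sum_{i=1}^mu_i^2.$$

3) If $\theta^2S\le1/8$, *move*: set
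$$y^+=(1-\theta)y+\theta p,\qquad d_i^+=\theta^2w_i(p-z)^TQ_i(p-z)\quad(1\le i\le m).$$
Otherwise, *pause*: set $y^+=y$ and $d^+=d$.

4) In either case, set $w_i^+=(1+u_i)w_i$ for $0\le i\le m$.

Problem (13) minimizes a strictly convex quadratic function over the nonnegative orthant. It is thus a nonnegative least-squares problem, and it has a unique solution. The derivative of its first term with respect to $u_i$ equals $w_i(\ell_i(z)-\ell_i(p))$. Its optimality conditions are therefore

$$-w_i\ell_i(p)\ge\nu_i(1-u_i)+d_i/\theta,\qquad\text{with equality if }u_i>0. \tag{14}$$

The deficit $d_i$ records the margin that constraint $i$ lost to curvature in the last move. Condition (14) requires that this loss be repaid or that the weight $w_i$ grow.

### B. Feasibility and Progress

*Lemma 2 (Feasibility):* At every iteration, $d_i\ge0$, $\sum_id_i\le1/8$, and

$$-w_if_i(y)\ge1-d_i,\qquad 1\le i\le m. \tag{15}$$

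In particular, $y$ is strictly feasible.

*Proof:* The claims hold initially by (12). A pause preserves them because the weights do not decrease.

In a move, $\sum_id_i^+=\theta^2\|p-z\|_M^2\le1/8$. Since $y^+-v=\theta(p-z)$ and $\ell_i\le f_i$,

$$w_if_i(y^+)=w_i\ell_i(y^+)+d_i^+\le(1-\theta)w_if_i(y)+\theta w_i\ell_i(p)+d_i^+.$$

It follows from (14) and (15) that

$$-w_if_i(y^+)\ge(1-\theta)(1-d_i)+\theta(1-u_i)+d_i-d_i^+\ge1-\theta u_i-d_i^+.$$

Multiplying by $1+u_i$ gives

$$-w_i^+f_i(y^+)\ge1-d_i^++u_i\,(1-\theta-\theta u_i-d_i^+).$$

The test in step 3 implies $d_i^++\frac12(\theta u_i)^2\le\frac18$. Hence $\theta u_i\le\frac12$, and

$$\theta u_i+d_i^+\le\theta u_i-\tfrac12(\theta u_i)^2+\tfrac18\le\tfrac12.$$

Since $\theta\le\frac12$, the factor $1-\theta-\theta u_i-d_i^+$ is nonnegative, and (15) is preserved. □

We measure progress by the potential

$$\Gamma(y,w)=\Delta(y,w)-\sum_{i=0}^m\nu_i\ln w_i.$$

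A move lowers it by an amount of order $m\theta$, and a pause by an amount of order $\theta^{-2}$. Balancing the two produces the exponent $1/3$.

*Lemma 3 (Progress):* Every iteration decreases $\Gamma$ by at least $\frac3{16}m^{2/3}$.

*Proof:* We first change the weights and keep $y$ fixed. Since $u\ge0$ and $f_i\ge\ell_i$,

$$\sum_{i=0}^mw_i^+f_i(\xi)\ge\|\xi-z\|_M^2-\Delta(y,w)+\sum_{i=0}^mu_iw_i\ell_i(\xi).$$

The right-hand side is minimized at $\xi=p$. Minimizing both sides and using the equality case of (14), we get

$$\Delta(y,w^+)\le\Delta(y,w)-\|p-z\|_M^2+\sum_{i=0}^m\nu_i(u_i-u_i^2)+\frac1\theta\sum_{i=1}^md_iu_i.$$

We have $\ln(1+u_i)\ge u_i-u_i^2/2$ and $d_iu_i/\theta\le u_i^2/4+d_i^2/\theta^2$. Moreover, $\sum_id_i^2\le1/64$ by Lemma 2. Therefore

$$\Gamma(y,w^+)-\Gamma(y,w)\le-\frac S2-\frac m2u_0^2+\frac1{64\theta^2}. \tag{16}$$

In a pause, $S>1/(8\theta^2)$. The right-hand side of (16) is then at most $-3/(64\theta^2)=-\frac3{16}m^{2/3}$.

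In a move, replacing $y$ by $y^+$ changes $\Delta$ by the further amount

$$w_0^+c^T(y^+-y)=\theta(1+u_0)\,w_0\ell_0(p)\le-\theta m(1-u_0^2),$$

where we used (14) with $i=0$. Add this to (16) and recall that $\theta\le1/2$. The total change is at most $-\theta m+1/(64\theta^2)=-\frac7{16}m^{2/3}$. □

Problem (13) need not be solved exactly. Suppose that $u\ge0$ satisfies the inequalities in (14), and that the sum of the products of the $u_i$ with their slacks is at most $1/16$. Then the proof of Lemma 2 is unchanged, and Lemma 3 holds with $1/8$ in place of $3/16$.

*Theorem 1 (Convex Quadratic Constraints):* Consider problem (7) with $\sum_iQ_i\succ0$ and a starting pair that satisfies (12). Let $\Delta^0=\Delta(y^0,w^0)$ and $0<\epsilon\le1$. After any number of iterations

$$T>\frac{16}3\,m^{1/3}\Big(\frac{\Delta^0}m+1+2\ln\frac1\epsilon\Big),$$

the point $y$ is feasible, and the gap is at most $\epsilon$ times the initial gap.

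*Proof:* Feasibility follows from Lemma 2. Evaluating (9) at $\xi=y^0$ for the starting pair shows that $\Delta^0\ge m$.

Suppose that the current pair has $\Delta/w_0>\epsilon\Delta^0/w_0^0$. Then

$$\frac{w_0}{w_0^0}<\frac\Delta{\epsilon m}.$$

Now evaluate (9) at $\xi=y^0$ for the current pair, and apply Lemma 1 to the starting pair and the feasible point $y$. Together with (12), this gives

$$\sum_{i=1}^m\frac{w_i}{w_i^0}\le\Delta+w_0c^T(y^0-y)\le\Delta+w_0\frac{\Delta^0}{w_0^0}\le\frac{2\Delta}\epsilon.$$

By the concavity of the logarithm and the inequality $t\ge2\ln t$,

$$\Gamma(y,w)-\Gamma(y^0,w^0)\ge\Delta-\Delta^0-m\ln\frac\Delta{\epsilon m}-m\ln\frac{2\Delta}{\epsilon m}\ge-\Delta^0-m-2m\ln\frac1\epsilon.$$

By Lemma 3, the left-hand side is at most $-\frac3{16}m^{2/3}T$. This contradicts the choice of $T$. □

### C. Statement of the Result for the BDU Problem

*Theorem 2 (Computing the BDU Solution):* Let $A$ be arbitrary, and let $b\ne0$, $\eta_i>0$, and $0<\epsilon\le1$. Apply the iteration to (8), with $m=K+1$, starting from

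$$y^0=0,\qquad w_1^0=\dots=w_m^0=1,\qquad w_0^0=\frac{2\sqrt m}\omega,\qquad\text{where }\ \omega^2=b^T\Big(\sum_{i=1}^mQ_i\Big)^{-1}b.$$

After

$$T>\frac{16}3\,m^{1/3}\Big(3+\ln\frac m{\epsilon^2}\Big)$$

iterations, the parameters (10) make $\hat x(\alpha)$ an $\epsilon$-solution. The computation uses $2T+1$ rounds, each with at most $K+1$ basic queries.

*Proof:* Condition (12) holds. By (11), $\Delta^0=2m$, so the initial gap is $\sqrt m\,\omega$. The vector $\xi=(\sum_iQ_i)^{-1}b/\omega$ satisfies $\sum_i\xi^TQ_i\xi=1$. It is therefore feasible, and $J^*\ge b^T\xi=\omega$. Theorem 1, applied with $\epsilon/\sqrt m$, shows that the final gap is at most $\epsilon J^*$. Lemma 1 then gives the accuracy claim.

It remains to count the rounds. By (4), (5), and (10), a basic query $h$ yields $M^{-1}h$ and all the products $Q_iM^{-1}h$. The first round of an iteration uses $h=b$ and gives $z=\frac12w_0M^{-1}b$. In the first iteration, it also gives $\omega$. The products $Q_iy$ are known inductively, so the gradients $a_i=2Q_iv$ are known for $1\le i\le m$. The second round uses these $m$ gradients as queries. The data of (13), the vector $p$, and the products $Q_ip$ and $Q_iy^+$ then follow by linearity. One last round gives $\hat x(\alpha)$. □

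## VI. The Number of Rounds That Are Necessary

### A. A Chain of Sources

Fix $K\ge32$ and $0<\epsilon\le1/4$, and define

$$L=\Big\lfloor\min\Big\{\frac K2,\ \frac{K^{1/3}}{14}\ln\frac1{2\epsilon}\Big\}\Big\rfloor,\qquad\rho=1-\Big(\frac4K\Big)^{1/3},\qquad Y=\frac1{1-\rho}.$$

Then $\rho\ge1/2$, so that $\ln(1/\rho)\le(2\ln2)(1-\rho)$. Consequently, $\epsilon\rho^{-6L}\le1/2$.

Choose orthonormal vectors $e_0,\dots,e_L$ in $\mathbb R^N$, distinct sources $i_1,\dots,i_L$, and numbers $\gamma_t\in[0,2/K]$. Put $b=e_0$ and $\eta_i=\eta=K^{-1/2}$. Let $U_t$ be the set of sources other than $i_1,\dots,i_t$, so that $|U_t|\ge K/2$. Define $\phi_t$ by

$$\gamma_t(1+\rho)^2+\phi_t\rho^2=(1-\rho)^3(1+\rho). \tag{17}$$

The bound on $\gamma_t$ ensures that $\phi_t\ge0$.

To *give the column $a$ to source $j$* will mean to add $aq^T$ to $A_j$, where $q$ is a unit vector orthogonal to those already used for this source. Start from the zero matrix. At stage $t=1,\dots,L$:

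- give $e_{t-1}-e_t$ to source $i_t$;
- give $\sqrt{\gamma_t}\,(e_{t-1}+e_t)$ and $\sqrt{\phi_t}\,e_t$ to every source in $U_t$.

Let $A^{(t)}$ be the matrix after stage $t$. In a closing stage $L+1$, give $2\rho^{-L}e_L$ to one source in $U_L$, and call the result $A$. Although this last column lies at the far end of the chain, it cannot be ignored.

*Lemma 4 (Effect of the Closing Column):* It holds that

$$J^*(A^{(L)})\ge\eta Y\qquad\text{and}\qquad J^*(A)\le(1-\epsilon)\eta Y.$$

Hence a vector whose cost under $A$ is at least its cost under $A^{(L)}$ is not an $\epsilon$-solution for $A$.

*Proof:* See Appendix B. □

### B. Deterministic Methods

A solve would normally carry information along the whole chain. For any given $\alpha$, however, $i_t$ and $\gamma_t$ can be chosen so that link $t$ cancels exactly in $R_\alpha$.

*Theorem 3 (Deterministic Lower Bound):* Let $K\ge32$, $0<\epsilon\le1/4$, and $W\ge1$. Assume that $N$ and the number of columns of each source are at least $K(W+2)$. Every deterministic method that returns an $\epsilon$-solution for all data of these dimensions needs more than $L$ rounds on some input.

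*Proof:* See Appendix C. □

Theorems 2 and 3 determine the dimension-free deterministic complexity of the problem. For every $W\ge K+1$, it is

$$\Theta\big(K^{1/3}\log(1/\epsilon)\big)\ \text{ rounds}\qquad\text{when }\ \exp(-K^{2/3})\le\epsilon\le1/K.$$

This conclusion is unchanged under the assumptions of [1] that $A$ has full column rank and that $b$ is outside its range. To see this, append the rows of $\tau I$ and one zero row to $A$, and append $\mathrm{col}\{0,\tau\}$ to $b$. A query on the new data can be answered from two queries on the old data, with parameters $\alpha_i+\tau^2$. The cost of any $x$ increases by an amount between $0$ and $\tau(1+\|x\|)$. Since $(1+\epsilon)(1-\epsilon)<1$, the conclusion of Lemma 4 survives for small $\tau>0$.

### C. Randomized Methods

The exact cancellation depends on knowing $\alpha$. It becomes unnecessary once the solves are inexact. Call an answer to a basic query *$\delta$-accurate* if it is exact for some matrix $\tilde A$ with $\|\tilde A-A\|\le\delta$. The matrix $\tilde A$ may depend on the query.

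*Theorem 4 (Randomized Lower Bound):* Let $K\ge32$, $0<\epsilon\le1/4$, $W\ge1$, and $0<\delta\le1$, and put

$$H=3+\lceil\log_4(KW/\delta)\rceil.$$

Let each source have $K+1$ columns, and let $N$ be sufficiently large in terms of $K,\epsilon,W,\delta$. Consider a randomized method that makes at most $T$ rounds of at most $W$ basic queries, where each query may have its own $\alpha$. Suppose that it returns an $\epsilon$-solution with probability at least $2/3$ for all data and all $\delta$-accurate answers. Then $T\ge L/H$.

*Proof:* See Appendix D. □

In particular, for $\epsilon=1/4$ and for $W$ and $1/\delta$ polynomial in $K$, such a method needs $\Omega(K^{1/3}/\log K)$ rounds.

## VII. Concluding Remarks

We have determined how many rounds of regularized solves a deterministic method needs for the BDU problem with $K$ sources. For $\exp(-K^{2/3})\le\epsilon\le1/K$ and unrestricted dimensions, the answer is of order $K^{1/3}\log(1/\epsilon)$. The factor $\sqrt K$ of interior-point methods is avoided by handling the linearized constraints in a problem whose size depends only on $K$. What remains is the cost of their curvature, and the lower bounds show that this cost is real.

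Several questions are left open. Our algorithm is analyzed in exact arithmetic, and we have not tested it numerically. The randomized lower bound requires inexact answers, and we do not know whether it holds for exact ones. The bounds also do not match for accuracies far below $\exp(-K^{2/3})$. Finally, it would be useful to know whether the exponent $1/3$ extends to all second-order cone programs.

## Appendix A
## Proof of Corollary 1

Let $\bar F=\frac1K\sum_iF_i(\xi^0)$. Then $\bar F\le\min F\le\bar F+G$, so we may assume that $G>0$. Put $\tau^0=\bar F+2G$. We minimize $\tau$ over the pairs $(\xi,\tau)$ that satisfy the $m=K+1$ constraints

$$F_i(\xi)-\tau\le0\quad(i\le K),\qquad\frac{(\tau-\tau^0)^2}{4G^2}-1\le0.$$

The optimal value is $\min F$, and the Hessians of the constraints have a positive definite sum.

Start from $(\xi^0,\tau^0)$, with $w_0=K/G$, $w_i=1/G$ for $1\le i\le K$, and $w_m=1$. Then (12) holds, and the starting point is the center in (9). Hence $\Delta^0=2K+1$, and the initial gap is at most $3G$. Every feasible pair has $F(\xi)\le\tau$, so Theorem 1 and Lemma 1 give the first claim.

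If all $F_i$ are nonnegative, then $G\le F(\xi^0)\le K\bar F\le K\min F$. This gives the second claim. □

## Appendix B
## Proof of Lemma 4

We use (6). Write $y_t=e_t^Ty/\eta$, so that the objective is $\eta y_0$. Define

$$c_t=\gamma_t(y_{t-1}+y_t)^2+\phi_ty_t^2,\qquad B_t=1-\sum_{s=1}^tc_s,\qquad B_0=1.$$

For the matrix $A^{(L)}$, source $i_t$ imposes

$$(y_{t-1}-y_t)^2\le B_{t-1}, \tag{18}$$

and each source in $U_L$ imposes $B_L\ge0$.

Consider the vector $y=\eta Y\sum_{t=0}^L\rho^te_t$. By (17), it has $c_t=(1-\rho^2)\rho^{2t-2}$, and hence $B_t=\rho^{2t}$. Thus (18) holds with equality. Moreover, $\|y\|^2\le\eta^2Y^3=1/4$. This vector is feasible, which proves the first bound.

Now suppose that $y$ is feasible for $A$ and that $y_0\ge(1-\epsilon)Y$. Put $\epsilon_t=\epsilon\rho^{-6t}\le1/2$. We show by induction that

$$y_t\ge(1-\epsilon_t)Y\rho^t,\qquad B_t\le(1+2\epsilon_t)\rho^{2t}. \tag{19}$$

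This holds for $t=0$. Assume it for $t-1$, and let $\epsilon'=\epsilon_{t-1}/\rho^2$, which lies between $\epsilon_{t-1}$ and $\epsilon_t$. By (18) and the inequality $2-\rho\le1/\rho$,

$$y_t\ge y_{t-1}-(1+\epsilon_{t-1})\rho^{t-1}\ge Y\rho^{t-1}\big[\rho-(2-\rho)\epsilon_{t-1}\big]\ge(1-\epsilon')Y\rho^t.$$

The quadratic form $c_t$ is nondecreasing in nonnegative arguments. Hence $c_t\ge(1-2\epsilon')(1-\rho^2)\rho^{2t-2}$. Using $2-\rho^2\le\rho^{-2}$, we obtain

$$B_t=B_{t-1}-c_t\le\rho^{2t-2}\big[\rho^2+2\epsilon'(2-\rho^2)\big]\le(1+2\epsilon_t)\rho^{2t}.$$

This proves (19).

Since $Y\ge2$, it follows that $y_L\ge\rho^L$. But the closing column requires $2\rho^{-L}|y_L|\le1$. This contradiction proves the second bound. The last statement of the lemma follows from $(1+\epsilon)(1-\epsilon)<1$. □

## Appendix C
## Proof of Theorem 3

Suppose that a method always stops within $L$ rounds. By adding idle rounds, we may assume that it uses exactly $L$. We fix $b=e_0$ and construct the chain while the method runs.

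When the method announces $\alpha$ and the queries of round $t$, we carry out stage $t$. Let $i_t$ be a source in $U_{t-1}$ with the largest parameter, and put

$$\gamma_t=\frac{\alpha_{i_t}^{-1}}{\sum_{j\in U_t}\alpha_j^{-1}}\le\frac1{|U_t|}\le\frac2K. \tag{20}$$

Choose $e_t$ orthogonal to $e_0,\dots,e_{t-1}$ and to every $h$ submitted so far. For each source $j$, choose the new vectors $q$ orthogonal to every $g_j$ submitted so far, as well as to the vectors already used. Then answer the round using the matrix $A^{(t)}$.

After the method returns $\hat x$, carry out the closing stage. Choose its vector $q$ in the same way, and also orthogonal to the relevant block of $\hat x$. The assumed dimensions leave room for all these choices.

We must verify that the answers of round $t$ are correct for the final matrix $A$. Let $R$ be the matrix $R_\alpha$ of (5) for $A^{(t)}$. The vector $Re_t$ lies in the span of $e_{t-1}$ and $e_t$. By (20), its coefficient on $e_{t-1}$ is

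$$-\alpha_{i_t}^{-1}+\gamma_t\sum_{j\in U_t}\alpha_j^{-1}=0.$$

Also, $Re_k=e_k$ for $k>t$. Thus $e_t,\dots,e_L$ are eigenvectors of the symmetric matrix $R$.

Let $(h,g)$ be a query of round $t$, with answer $x$ and residual $r$. The vector $h$ is orthogonal to $e_t,\dots,e_L$. So is $A^{(t)}D_\alpha^{-1}g$, because only the columns of stages before $t$ contribute to it. By (5), $r$ is orthogonal to $e_t,\dots,e_L$ as well. All columns of later stages lie in the span of these vectors. Hence

$$(A-A^{(t)})^Tr=(A-A^{(t)})^Th=0.$$

By (4), $x_j$ is a combination of $g_j$ and the vectors $q$ of the first $t$ stages. Hence

$$(A_j-A_j^{(t)})x_j=(A_j-A_j^{(t)})g_j=0.$$

It follows that (4) holds with $A$ in place of $A^{(t)}$, and that all the returned products are correct for $A$.

On the input $A$, the method therefore returns $\hat x$. Since $A\hat x=A^{(L)}\hat x$, Lemma 4 shows that $\hat x$ is not an $\epsilon$-solution. □

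## Appendix D
## Proof of Theorem 4

Suppose that $TH<L$. We use a chain with all $\gamma_t=0$. By (17), the $\phi_t$ then have a common value $\phi\in[8/K,1]$.

Fix $e_0$. Choose the sequence $i_1,\dots,i_L$ and the orthonormal vectors $e_1,\dots,e_L\perp e_0$ uniformly at random, independently of each other. As the vectors $q$ of stage $t$, use the coordinate vectors with indices $2t-1$ and $2t$. For the closing column, use the coordinate vector with index $2L+1$, multiplied by an independent random sign.

In the *ideal run*, round $t$ is answered exactly for the matrix $A^{(tH)}$. The output $\hat x$ then does not depend on the sign. The matrix $A^{(L)}$ is the average of the two possible matrices $A$, and the cost (1) is convex in the matrix. For at least one sign, the cost of $\hat x$ under $A$ is therefore at least its cost under $A^{(L)}$. By Lemma 4, the ideal run fails with probability at least $1/2$.

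We now show that, with probability at least $7/8$, all answers of the ideal run are $\delta$-accurate. Consider a query $(\alpha,h)$ of round $t$ with $h\ne0$. Put $s=tH$ and $s_0=s-H$. The query depends only on the first $s_0$ stages and on the random choices of the method. Let $R$ be the matrix $R_\alpha$ for $A^{(s)}$, let $r=R^{-1}h$, and define

$$E=A-A^{(s)},\qquad\tilde A=A-\frac{rr^T}{\|r\|^2}E.$$

Then $\tilde A^Tr=(A^{(s)})^Tr$. The ideal answer $x$ satisfies $E_jx_j=0$, so that $\tilde A_jx_j=A_j^{(s)}x_j$. By (4), this answer is exact for $\tilde A$. It thus suffices to show that $\|E^Tr\|\le\delta\|r\|$.

Split $h=h'+h_1+h_2$, where $h'$ lies in the span of $e_0,\dots,e_{s_0}$, $h_1$ lies in the span of the remaining $e_k$, and $h_2$ is orthogonal to all of them. Fix $\tau\in(0,1]$, depending only on $K,\epsilon,\delta$, such that $\tau\|E\|\le\delta/2$ always holds. Given the first $s_0$ stages and the query, the remaining $e_k$ are uniformly distributed in the orthogonal complement of $e_0,\dots,e_{s_0}$. For large $N$, we therefore have $\|h_1\|\le\tau\|h_2\|$ for all of the at most $KW$ queries, with probability at least $15/16$.

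Put $r'=R^{-1}h'$ and $r_k'=e_k^Tr'$. Then $r=r'+R^{-1}h_1+h_2$, where the last term is orthogonal to the first two. Since $R\succeq I$, the event above implies that $\|R^{-1}h_1\|\le\tau\|r\|$ and $\|r'\|\le2\|r\|$. The vector $r'$ lies in the span of $e_0,\dots,e_s$. The only later column that is not orthogonal to this span is $e_s-e_{s+1}$. Consequently,

$$\|E^Tr\|\le|r_s'|+\tfrac12\delta\|r\|. \tag{21}$$

It remains to bound $r_s'$. Write $\beta_k=1/\alpha_{i_k}$. For $s_0<k\le s$, the component of $Rr'=h'$ along $e_k$ reads

$$\Big(1+\phi\sum_{j\in U_k}\alpha_j^{-1}\Big)r_k'+\beta_k(r_k'-r_{k-1}')+\beta_{k+1}(r_k'-r_{k+1}')=0,$$

where the last term is absent for $k=s$. Downward induction on $k$, together with $\phi\le1$, shows that $r_k'=\pi_kr_{k-1}'$, where

$$0\le\pi_k\le\min\{1,X_k\},\qquad X_k=\frac{\beta_k}{\phi\sum_{j\in U_{k-1}}\alpha_j^{-1}}.$$

Given the query and $i_1,\dots,i_{k-1}$, the source $i_k$ is uniform on $U_{k-1}$. The conditional mean of $X_k$ is thus $1/(\phi|U_{k-1}|)\le1/4$. Hence the product of the $X_k$ over $s_0<k\le s$ has mean at most $4^{-H}$.

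By Markov's inequality, this product is at most $\delta/4$ for all queries, except with probability $4^{1-H}KW/\delta\le1/16$. When both events hold, $|r_s'|\le\frac14\delta\|r'\|\le\frac12\delta\|r\|$, and (21) gives the required accuracy.

Finally, answer each query as in the ideal run whenever that answer is $\delta$-accurate, and answer it exactly otherwise. All these answers are admissible, and the method succeeds with probability at most $1/2+1/8<2/3$. The same bound then holds for some fixed matrix $A$, which is a contradiction. □
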